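# A sharp threshold for the number of identifiable subgroups in heterogeneous additive partially linear models

Claude

*Autonomous unpublished manuscript*

## Highlights

- Subgroups are compared by the number $d$ of additive components in which they differ.
- With continuous covariates and components and constant proportions, fewer than $2^d$ subgroups are always identifiable.
- The bound is exact, even when the error distribution is known.
- Over smooth, separated classes, the minimax risk jumps from the oracle order to a constant at $2^d$ subgroups.

*Keywords:* Subgroup, Additive model, Identifiability, Hamming distance, Minimax risk

## Abstract

In a heterogeneous additive partially linear model, each subject follows one of $K$ additive regression functions and is observed once, without a label. We ask how large $K$ can be if any two subgroups differ in at least $d$ additive components. When the additive components are continuous, their covariates have a positive density on a cube, and membership is independent of the covariates, the answer is $2^d-1$. Every such model with $K<2^d$ is identifiable, among models with any finite number of subgroups. The functions may coincide on open sets, and each subgroup may have its own unknown centered error distribution. For every $K\ge 2^d$, some model is not identifiable. The same threshold governs estimation over Hölder classes with sub-Gaussian errors and a small fixed lower bound on proportions and component differences. Below it, the minimax risk has the same order as with known labels. From $K=2^d$ on, the risk does not tend to zero, even for polynomial components and known normal errors.

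## 1. Introduction

This paper concerns the number of latent subgroups that an additive regression model can distinguish. In medicine and marketing, two subgroups often respond alike to some covariates and differently to others. Even where their responses differ, they may do so on only part of the range, for example above a threshold dose. Liu and Lin (2019) proposed the heterogeneous additive partially linear model for such data. They extended the fusion method of Ma and Huang (2017) and posed the grouping problem component by component. That formulation gives the subgroups a Hamming distance, namely the number of components in which they differ. We ask how many subgroups a given minimum distance can support.

Identifiability of regression mixtures has been studied under several kinds of assumptions. Ma et al. (2018) allowed arbitrary error densities for linear regression functions. Huang et al. (2013) treated nonparametric functions with normal errors and transversal intersections; see also Wang et al. (2014). Additive versions were studied by Zhang and Zheng (2018) and Zhang and Pan (2022). Kitamura and Laage (2018) allowed unknown errors under local non-parallelism and conditions on the error transforms. Aragam and Yang (2023) replaced transversality by distinct proportions, a point of separation and countably many intersections. They also showed that uniform consistency can fail without such restrictions.

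A second line of work concerns mixtures of products. For $K$ latent classes, a number of variables logarithmic in $K$ suffices for generic parameters (Allman et al., 2009). In the worst case, $2K-1$ separating variables are needed (Tahmasebi et al., 2018). Lovitz and Petrov (2023) gave a general uniqueness criterion of this type, extending Kruskal's theorem. Generic results do not cover subgroups that share components or parts of components.

We observe $n$ independent copies of $(\mathbf x,\mathbf z,y)\in\mathbb R^q\times[0,1]^p\times\mathbb R$, where

$$
y=\mathbf x^T\boldsymbol\beta+f_G(\mathbf z)+\epsilon,\qquad f_k(\mathbf z)=f_{k0}+\sum_{j=1}^p f_{kj}(z_j). \tag{1.1}
$$

The label $G\in\{1,\dots,K\}$ is unobserved, and $P(G=k)=\pi_k>0$. The pair $(G,\epsilon)$ is independent of $(\mathbf x,\mathbf z)$. Given $G=k$, the error has an unknown distribution $F_k$ with mean zero. Each $f_{kj}$ is continuous and has integral zero over $[0,1]$.

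The difficulty is that the distribution of $y$ at a given $\mathbf z$ reveals, at best, an unordered collection of values $f_k(\mathbf z)$. Wherever the functions meet, their pieces might be reconnected in another way. We show that additivity prevents this when the minimum distance is $d$ and $K<2^d$, and that it need not do so when $K\ge2^d$. Thus a distance logarithmic in $K$ suffices for all parameters, with no condition on the intersections and no need for distinct proportions. To our knowledge, this threshold has not appeared before.

The closest combinatorial result is due to Kahle (2010). It implies that a distribution on a finite product space with fewer than $2^d$ atoms is determined by its $d$-way marginals. Our Lemma 1 extends this fact to any number of different families of partitions, under a distance condition on one of the two distributions only. A second argument extracts these partitions from a scalar response with unknown errors.

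Section 2 defines the distance and an estimator. Section 3 states the theorems. Section 4 gives the extremal example and examines the assumptions, and Section 5 returns to the designs of Liu and Lin (2019). The proofs are in the Appendix.

## 2. Methodology

### 2.1. Distance between subgroups

For additive functions with centered components, let

$$
D(f_k,f_l)=\#\{1\le j\le p: f_{kj}\ne f_{lj}\}.
$$

A *model* is a parameter $\theta=(\boldsymbol\beta,(\pi_k,f_k,F_k)_{k\le K})$ with $D(f_k,f_l)\ge1$ for $k\neq l$. This convention is needed because subgroups that differ only in their intercepts can be merged into one subgroup with another error distribution.

The model has *distance at least $d$* if $D(f_k,f_l)\ge d$ for all $k\ne l$. The components responsible may depend on the pair. The model is *identifiable* if every model giving the same distribution of $(\mathbf x,\mathbf z,y)$ is a relabeling of it. The competing model may have any finite number of subgroups and need not have distance at least $d$.

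### 2.2. Estimation procedure

When the errors are sub-Gaussian, define for complex $t$

$$
b_k(t)=\pi_k\int e^{tu}\,dF_k(u),\qquad m_\theta(\mathbf z,t)=\sum_{k=1}^K b_k(t)e^{tf_k(\mathbf z)}.
$$

Then $M_\theta(\mathbf x,\mathbf z,t)=e^{t\mathbf x^T\boldsymbol\beta}m_\theta(\mathbf z,t)$ equals $E[e^{ty}\mid\mathbf x,\mathbf z]$. Let $|\cdot|_*$ denote the $L^2$ norm in $t$ under the uniform distribution on the circle $|t|=1$.

Let $\Theta$ be the class with smoothness $\kappa$ defined in Section 3, and put $\delta_n=n^{-\kappa/(2\kappa+1)}$. Choose a smallest set $\Theta_n\subset\Theta$ whose functions $M_\theta$ approximate those of $\Theta$ within $\delta_n$, uniformly over the covariates and $|t|\le1$. Define

$$
\widehat\theta=\arg\min_{\theta\in\Theta_n}\ \frac1n\sum_{i=1}^n\big|e^{ty_i}-M_\theta(\mathbf x_i,\mathbf z_i,t)\big|_*^2. \tag{2.1}
$$

Fitting mixtures through moment generating functions goes back to Quandt and Ramsey (1978). The estimator (2.1) serves to determine the minimax risk. It uses the constants defining $\Theta$, including $K$, and we make no claim about its computational cost.

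## 3. Theoretical properties

Fix $1\le d\le p$ and the distribution of the covariates. Write $\|\cdot\|_2$ for the Lebesgue $L^2$ norm, and put $\|g\|^2=E|g(\mathbf x,\mathbf z,\cdot)|_*^2$. For two models with $K$ subgroups, define the loss

$$
\Delta(\theta,\tilde\theta)=\min_\tau\sum_{k=1}^K\Big(|\pi_k-\tilde\pi_{\tau(k)}|+\|f_k-\tilde f_{\tau(k)}\|_2\Big),
$$

where $\tau$ ranges over permutations. We use the following conditions, with positive constants $\kappa,L,\eta$.

(C1) The density of $\mathbf z$ on $[0,1]^p$ lies between two positive constants, $E\|\mathbf x\|^2<\infty$, and $E[\operatorname{Var}(\mathbf x\mid\mathbf z)]$ is nonsingular.

(C2) The quantities $\|\mathbf x\|$, $\|\boldsymbol\beta\|$, $|f_{k0}|$ and the Hölder norms of order $\kappa$ of all $f_{kj}$ are at most $L$.

(C3) $\int e^{tu}dF_k(u)\le e^{L^2t^2/2}$ for all real $t$ and all $k$.

(C4) Every $\pi_k\ge\eta$. For each $k\ne l$, at least $d$ indices $j\geq 1$ satisfy $\|f_{kj}-f_{lj}\|_2\ge\eta$.

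Let $\Theta$ be the class of models with $K$ subgroups that satisfy (C2)–(C4). Conditions (C1)–(C3) are of the kind used by Liu and Lin (2019). Condition (C4) is a quantitative form of the distance assumption. Only (C1) is needed for the main result.

**Theorem 1.** *Assume (C1).*

*(i) If $K<2^d$, every model with $K$ subgroups and distance at least $d$ is identifiable.*

*(ii) If $K\ge2^d$, there are two models with $K$ subgroups and distance at least $d$ that have different sets of regression functions but the same distribution of $(\mathbf x,\mathbf z,y)$. They can be given equal proportions and any prescribed common centered error distribution. Their components can be infinitely differentiable, or splines of any positive degree. When $K=2^d$, they can be chosen to share no regression function.*

Part (i) identifies $K$, $\boldsymbol\beta$, the proportions, the functions and the error distributions. It requires no derivatives and no error moments beyond the mean. The next theorem shows that the identification is Lipschitz stable throughout the same range.

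**Theorem 2.** *Assume (C1) and $K<2^d$. There is a constant $C$ such that*

$$
\Delta(\theta,\tilde\theta)\le C\|M_\theta-M_{\tilde\theta}\|\qquad\text{for all }\theta,\tilde\theta\in\Theta.
$$

The constant depends on $\Theta$ and on the covariate distribution. It comes from a compactness argument and is not explicit.

**Theorem 3.** *Assume (C1), and let $\eta$ be sufficiently small in terms of $K,d,\kappa,L$. Put $R_n=\inf_{\check\theta}\sup_{\theta\in\Theta}E_\theta\Delta(\check\theta,\theta)$, where the infimum is over all estimators.*

*(i) If $K<2^d$, then $R_n\asymp n^{-\kappa/(2\kappa+1)}$. The estimator (2.1) attains this rate, and the lower bound holds even if the labels are observed.*

*(ii) If $K\ge2^d$, then $\inf_nR_n>0$. This remains true on the subclass with equal proportions, known normal errors, polynomial components, and regression surfaces that meet only transversally.*

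Thus no intermediate rate occurs on these classes. Part (ii) also shows that the threshold persists when functions are forbidden to coincide on open sets.

## 4. Examples

**Example 1.** Let $\psi_0,\dots,\psi_d$ be nonzero continuous functions on $[0,1]$ with disjoint supports and integral zero. For $s\in\{-1,1\}^{d+1}$, put

$$
f_s(\mathbf z)=\sum_{j=1}^d\sum_{r=0}^d s_r\psi_r(z_j). \tag{4.1}
$$

Any two of these functions are at distance $d$. The first model gives equal weight to the $2^d$ functions with $\prod_rs_r=1$. The second gives equal weight to those with $\prod_rs_r=-1$.

For each $\mathbf z$, some $\psi_r$ vanishes at all of $z_1,\dots,z_d$. Reversing $s_r$ exchanges the two families and leaves $f_s(\mathbf z)$ unchanged. With the same $\boldsymbol\beta$ and a common error distribution, the two models are therefore indistinguishable. This adapts the standard parity construction for distributions with equal marginals; see Kahle (2010).

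The family (4.1) also shows the gain over a direct use of Kruskal-type criteria. Since

$$
e^{t\sum_rs_r\psi_r}=1+\sum_r(\cosh t\psi_r-1)+\sum_rs_r\sinh t\psi_r,
$$

the factors of $e^{tf_s}$ in each coordinate span at most $d+2$ dimensions. Theorem 2 of Lovitz and Petrov (2023), applied to these coordinates, then requires $2K\le d(d+1)+1$. Theorem 1 identifies a mixture of any $2^d-1$ of the functions.

**Example 2.** The exponential bound fails for binary covariates. Let $\mathbf z\in\{0,1\}^{2d}$ and $N=2d(d+1)^2+1$. For integers $0\le u,v<N$, put

$$
f_{uv}(\mathbf z)=u(z_1+\dots+z_d)+v(z_{d+1}+\dots+z_{2d}).
$$

These functions are at mutual distance at least $d$. Seek real weights $\sigma_{uv}$ such that, at every $\mathbf z$, the functions taking any given value have total weight zero. There are $(d+1)^2$ pairs of block sums and at most $2dN$ values, so this imposes fewer than $N^2$ linear equations.

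Take a nonzero solution and normalize its positive and negative parts. With a common error distribution, they give two indistinguishable models with distance at least $d$ and only $O(d^6)$ subgroups.

**Example 3.** The exponential bound also fails when membership depends on $\mathbf z$. In this case the threshold is linear.

**Proposition 1.** *Assume (C1). Modify (1.1) so that $P(G=k\mid\mathbf x,\mathbf z)=\pi_k(\mathbf z)>0$ is unknown, while $\epsilon$ is independent of $(G,\mathbf x,\mathbf z)$ and has a known distribution. If the distance is at least $d$ and $K\le d$, the set $\{f_1,\dots,f_K\}$ is determined among models with any finite number of subgroups. For every $K>d$, it need not be.*

## 5. Application

The second simulation design of Liu and Lin (2019) has two subgroups at distance three. Theorem 1 identifies it for arbitrary centered errors, and would allow seven subgroups at that distance. Their first design has $K=2$ and $d=1$. It lies at the threshold, so its identification must rest on more than the distance.

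Their car sales analysis reports nine subgroups with three heterogeneous components, two of which are categorical. Even with a continuous response and three continuous covariates, distance alone would guarantee at most seven subgroups. This does not show that their particular fit is ambiguous.

Example 1 can be built from splines, so distinct spline coefficient vectors do not by themselves ensure that subgroups can be recovered from data. The proof of their Theorem 3 addresses a different property, namely that the oracle fit is a local minimizer of the penalized criterion.

## Appendix. Proofs of main results

### A.1. A lemma on partitions

Let $\Omega$ be a finite set, and let $\mathcal P_1,\dots,\mathcal P_p$ be nonempty families of partitions of $\Omega$. Write $k\sim_jl$ if no partition in $\mathcal P_j$ separates $k$ and $l$. The *distance* between $k$ and $l$ is $\#\{j:k\not\sim_jl\}$.

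A *type* is an equivalence class of elements at distance zero. A *cell* is a set $B_1\cap\dots\cap B_p$, where $B_j$ is a block of some partition in $\mathcal P_j$. For weights $\sigma:\Omega\to\mathbb R$, write $\sigma(A)=\sum_{k\in A}\sigma_k$, and call $k$ *positive* if $\sigma_k>0$.

**Lemma 1.** *Suppose that every cell has weight zero. If there are fewer than $2^d$ positive elements and they are at mutual distance at least $d$, then every type has weight zero.*

**Proof.** We use induction on $p$, for all $d\ge0$ at once. If $p=0$, then $\Omega$ is the only cell and the only type. If $d=0$, no element is positive and $\sigma(\Omega)=0$, so $\sigma=0$.

Let $p,d\ge1$. Call the types defined by $\mathcal P_1,\dots,\mathcal P_{p-1}$ *fibers*. A fiber contains at most one positive element. For $d\ge2$ this follows from the distance condition, and for $d=1$ there is at most one positive element in all.

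Call a block $B$ of a partition in $\mathcal P_p$ *balanced* if $\sigma(B\cap U)=0$ for every fiber $U$. The weights $\sigma1_B$ sum to zero on each cell of the first $p-1$ families. With respect to those families, their positive elements are at mutual distance at least $d-1$. By induction, an unbalanced block contains at least $2^{d-1}$ positive elements. Hence

$$
\text{each partition in }\mathcal P_p\text{ has at most one unbalanced block.} \tag{A.1}
$$

Suppose that a fiber $U$ has $\sigma(U)>0$, and let $u$ be its positive element. In any partition in $\mathcal P_p$, the block $B$ containing $u$ satisfies $\sigma(B\cap U)\ge\sigma(U)>0$. It is therefore the unique unbalanced block. So the positive elements of all fibers of positive weight are equivalent under $\sim_p$. Their mutual distances with respect to the first $p-1$ families are then still at least $d$.

Now apply the induction hypothesis to the set of fibers, with weights $\sigma(U)$ and the partitions induced by $\mathcal P_1,\dots,\mathcal P_{p-1}$. Its cells have weight zero, by summing over the blocks of one partition in $\mathcal P_p$. It has fewer than $2^d$ positive elements, at mutual distance at least $d$. Its types are singletons. Thus $\sigma(U)=0$ for every fiber.

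A partition in $\mathcal P_p$ can now not have exactly one unbalanced block, so by (A.1) all blocks are balanced. If $v\in U$ has negative weight, every such block containing $v$ must contain the unique positive element of $U$. Hence all elements of $U$ with nonzero weight have the same type, and that type has weight $\sigma(U)=0$. $\square$

### A.2. Linear relations among exponentials

Let $\mathcal R$ be the ring of finite sums $\sum_\lambda c_\lambda e^{\lambda t}$, with real exponents $\lambda$ and complex coefficients. Its elements are entire functions of $t$, so it is an integral domain. Each element determines its coefficients uniquely.

Suppose $\phi_k(\mathbf z,\cdot)\in\mathcal R$ for $k\le N$ and all $\mathbf z$ in some set. A *relation* is a vector $\rho\in\mathcal R^N$ such that $\sum_k\rho_k(t)\phi_k(\mathbf z,t)=0$ for all $\mathbf z$ and $t$.

**Lemma 2.** *For all $t$ outside a locally finite subset of $\mathbb C$, the following holds. If $c\in\mathbb C^N$ and $\sum_kc_k\phi_k(\mathbf z,t)=0$ for all $\mathbf z$, then $c=\rho(t)$ for some relation $\rho$.*

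**Proof.** Let $r$ be the rank of the rows $(\phi_k(\mathbf z,\cdot))_{k\le N}$ over the fraction field of $\mathcal R$. Choose a nonzero minor of order $r$. Clearing denominators gives $N-r$ independent relations, and we choose a nonzero minor of order $N-r$ from them.

Exclude the zeros of the two minors. At any other $t$, the solutions $c$ form a space of dimension at most $N-r$. The values of the chosen relations are independent, so they span it. $\square$

Now let $f_k$, $k\in\Omega$, be finitely many continuous additive functions with centered components. A *probe* in coordinate $j$ is an infinite sequence in $[0,1]$ along which each difference $f_{kj}-f_{lj}$ is either constant or injective. It partitions $\Omega$ by placing $k$ and $l$ together when their difference is constant along the sequence. Let $\mathcal P_j$ be the family of these partitions. Constant sequences give the trivial partition.

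If $f_{kj}\neq f_{lj}$, their difference is continuous and nonconstant, so it is injective along some sequence. Every real sequence has a constant or an injective subsequence. Finitely many extractions therefore give a probe separating $k$ and $l$. Consequently, the distance of Section A.1 equals $D(f_k,f_l)$.

**Lemma 3.** *Fix one probe in each coordinate, and let $\mathbf z^*$ consist of their first terms. For every cell $A$ of these probes and every relation $\rho$ among the functions $e^{tf_k(\mathbf z)}$,*

$$
\sum_{k\in A}\rho_k(t)e^{tf_k(\mathbf z^*)}\equiv0 .
$$

**Proof.** Let $\Lambda$ be the finite set of differences between exponents occurring in the entries of $\rho$. Choose the coordinates of $\mathbf z$ independently, each uniformly among the first $J$ terms of its probe.

If $k$ and $l$ lie in different cells, some $f_{kj}-f_{lj}$ is injective along its probe. Conditioning on the other coordinates gives

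$$
P\{f_k(\mathbf z)-f_l(\mathbf z)\in\Lambda\}\le|\Lambda|/J.
$$

For $J>|\Omega|^2|\Lambda|$, some $\mathbf z$ avoids all these events. At this point, terms of $\sum_k\rho_k(t)e^{tf_k(\mathbf z)}$ from different cells share no exponent, so the sum over each cell vanishes. Within a cell, $f_k(\mathbf z)-f_k(\mathbf z^*)$ does not depend on $k$. Removing this common factor proves the claim. $\square$

**Lemma 4.** *If fewer than $2^{a+1}$ continuous additive functions are at mutual distance at least $a$, then their exponentials $e^{tf_k}$ are linearly independent for all $t$ outside a locally finite set.*

**Proof.** By Lemma 2, it suffices to exclude a nonzero relation. We use the halving argument familiar from partial identification (Wigderson and Yehudayoff, 2016).

Let $S_0$ be the support of such a relation. Suppose $i$ coordinates have been used and $2\le|S_i|<2^{a+1-i}$. Then $i<a$, so two members of $S_i$ differ in an unused coordinate. Choose a probe there that separates them. Let $S_{i+1}$ be a smallest nonempty intersection of $S_i$ with one of its blocks, so that $|S_{i+1}|\le|S_i|/2$.

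The process ends at a singleton. With constant probes in the remaining coordinates, we obtain a cell meeting $S_0$ in exactly one element. This contradicts Lemma 3. $\square$

### A.3. Proof of Theorem 1

(i) Suppose $\tilde\theta$ gives the same distribution as $\theta$. Comparing conditional means shows that $\mathbf x^T(\boldsymbol\beta-\tilde{\boldsymbol\beta})$ is a function of $\mathbf z$. By (C1), $\boldsymbol\beta=\tilde{\boldsymbol\beta}$.

Let $\Omega$ be the disjoint union of the two sets of subgroups. Let $\sigma_k$ be the proportion of subgroup $k$, with a minus sign for the subgroups of $\tilde\theta$. Let $\varphi_k$ be its error characteristic function. By (C1) and continuity,

$$
\sum_{k\in\Omega}\sigma_k\varphi_k(\omega)e^{\mathrm i\omega f_k(\mathbf z)}=0\qquad(\omega\in\mathbb R,\ \mathbf z\in[0,1]^p). \tag{A.2}
$$

Fix a cell $A$ and the point $\mathbf z^*$ of its probes. Lemmas 2 and 3, with $t=\mathrm i\omega$, give

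$$
\sum_{k\in A}\sigma_k\varphi_k(\omega)e^{\mathrm i\omega f_k(\mathbf z^*)}=0
$$

for all real $\omega$ outside a locally finite set. Letting $\omega\to0$ yields $\sigma(A)=0$. By Lemma 1, every type has weight zero.

A type contains at most one subgroup from each model. It therefore contains exactly one from each, with equal proportions. After relabeling, $\tilde K=K$, $\tilde\pi_k=\pi_k$ and $\tilde f_k=f_k+c_k$ for constants $c_k$.

Equation (A.2) and Lemma 4 now give $\varphi_k(\omega)=e^{\mathrm i\omega c_k}\tilde\varphi_k(\omega)$ outside a locally finite set, and hence everywhere. Both error distributions have mean zero, so $c_k=0$ and $\tilde F_k=F_k$.

(ii) For $K=2^d$, use Example 1 with smooth or spline functions $\psi_r$. For larger $K$, add the functions $a\sum_{j\le d}\psi_0(z_j)$, $a=2,\dots,K-2^d+1$, to both models. Give every subgroup weight $1/K$. $\square$

### A.4. Proof of Theorem 2

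The coefficient of $t$ in $M_\theta-M_{\tilde\theta}$ is $\mathbf x^T(\boldsymbol\beta-\tilde{\boldsymbol\beta})$ plus a function of $\mathbf z$. Parseval's identity and (C1) therefore bound $\|\boldsymbol\beta-\tilde{\boldsymbol\beta}\|$ by a multiple of $\|M_\theta-M_{\tilde\theta}\|$. Since $m_\theta=e^{-t\mathbf x^T\boldsymbol\beta}M_\theta$ and all factors are bounded on $|t|=1$,

$$
\|\boldsymbol\beta-\tilde{\boldsymbol\beta}\|+\|m_\theta-m_{\tilde\theta}\|\le C\|M_\theta-M_{\tilde\theta}\|. \tag{A.3}
$$

It remains to show that $\Delta(\theta,\tilde\theta)\le C\|m_\theta-m_{\tilde\theta}\|$. We argue by normalized sequences, as is usual for parametric mixtures (Chen, 1995; Do et al., 2025). Here the normalized differences are functions, so their compactness must also be proved.

*Step 1. Linearization.* Suppose that $\Delta(\theta_n,\tilde\theta_n)>n\|m_{\theta_n}-m_{\tilde\theta_n}\|$ for two sequences in $\Theta$. Along a subsequence, the proportions converge, the functions converge uniformly and the error distributions converge weakly. By (C3), their transforms converge locally uniformly on $\mathbb C$.

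The two limits belong to $\Theta$ and have the same function $m_\theta$. By Theorem 1, applied with $\boldsymbol\beta=0$, their subgroups agree after relabeling. Denote the common limits by $(b_k,f_k)$.

Write $f_k^{-j}=f_k-f_{kj}$, which is a function of the remaining coordinates $\mathbf z_{-j}$. For fixed $j$, these $K<2^d$ functions are at mutual distance at least $d-1$. By Lemma 4, there is a locally finite set $\mathcal N$ outside which each of the families $(e^{tf_k})_k$ and $(e^{tf_k^{-j}})_k$, $j\le p$, is linearly independent. Add the origin and the zeros of the $b_k$ to $\mathcal N$. Choose $r_0\in(0,1)$ such that the circle $|t|=r_0$ avoids $\mathcal N$.

Put

$$
\varepsilon_n=\sum_k\Big(\|\tilde f_{nk}-f_{nk}\|_2+\max_{|t|\le r_0}|\tilde b_{nk}(t)-b_{nk}(t)|\Big)\ge\Delta(\theta_n,\tilde\theta_n),
$$

$$
h_{nk}=\frac{\tilde f_{nk}-f_{nk}}{\varepsilon_n},\qquad a_{nk}=\frac{\tilde b_{nk}-b_{nk}}{\varepsilon_n}.
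$$

Then

$$
\frac{m_{\tilde\theta_n}-m_{\theta_n}}{\varepsilon_n}=\sum_ke^{tf_{nk}}\Big(a_{nk}+\tilde b_{nk}\frac{e^{t\varepsilon_nh_{nk}}-1}{\varepsilon_n}\Big).
$$

By Cauchy's formula, the left side tends to zero in $L^2(d\mathbf z)$, uniformly for $|t|\le r_0$. The last fraction differs from $th_{nk}$ by at most $C\|\tilde f_{nk}-f_{nk}\|_\infty|h_{nk}|$, which tends to zero in $L^2$. Therefore

$$
\sup_{|t|\le r_0}\Big\|\sum_k\big(a_{nk}(t)+tb_k(t)h_{nk}\big)e^{tf_k}\Big\|_2\to0. \tag{A.4}
$$

*Step 2. Compactness.* The decomposition $h_{nk}=h_{nk0}+\sum_jh_{nkj}$ is orthogonal, so each term has norm at most one. Fix $k$, $j\geq1$ and $t\notin\mathcal N$ with $|t|\le r_0$. Linear independence provides a continuous function $u(\mathbf z_{-j})$ such that

$$
\int u\,e^{tf_l^{-j}}\,d\mathbf z_{-j}=1\{l=k\}.
$$

Multiply the sum in (A.4) by $u$ and integrate over $\mathbf z_{-j}$. For some numbers $c_{nl}$, this gives

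$$
tb_k(t)h_{nkj}e^{tf_{kj}}+\sum_lc_{nl}e^{tf_{lj}}\to0\quad\text{in }L^2[0,1].
$$

Thus the distance from $h_{nkj}$ to the finite-dimensional space

$$
V_t=\operatorname{span}\{e^{t(f_{lj}-f_{kj})}:l\le K\}
$$

tends to zero. Using one such $t$, we extract a subsequence along which $h_{nkj}$ converges in $L^2$ to a continuous function $h$. This limit then belongs to $V_t$ for every such $t$.

*Step 3. The centered components vanish.* Apply Lemma 2 to the $K+1$ functions $h(s)$ and $e^{t(f_{lj}-f_{kj})(s)}$. Choose a $t$ as in Step 2 that also avoids the exceptional set of that lemma. Since $h\in V_t$, there are $\rho_0,\dots,\rho_K\in\mathcal R$ with $\rho_0\ne0$ such that

$$
\rho_0(t)h(s)=\sum_{l=1}^K\rho_l(t)e^{t(f_{lj}-f_{kj})(s)}\qquad\text{for all }s\text{ and }t.
$$

Compare the coefficients of one fixed exponential that occurs in $\rho_0$. On the right, the $l$th term contributes either zero or one of the finitely many coefficients of $\rho_l$. Hence $h$ takes finitely many values. It is continuous and has integral zero, so $h=0$.

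*Step 4. The remaining terms vanish.* Repeating Steps 2 and 3 for all $k$ and $j$, we may assume that each $h_{nk}$ converges in $L^2$ to a constant $c_k$. The Gram matrix of $(e^{tf_k})_k$ is continuous and nonsingular on $|t|=r_0$. By (A.4),

$$
a_{nk}(t)+tb_k(t)c_k\to0
$$

uniformly on this circle, and hence on the disc. The errors have mean zero, so $a_{nk}'(0)=0$. Differentiating at zero gives $\pi_kc_k=0$.

Thus $\|h_{nk}\|_2$ and $\max_{|t|\le r_0}|a_{nk}(t)|$ tend to zero for every $k$. These quantities sum to one by the definition of $\varepsilon_n$, which is a contradiction. $\square$

### A.5. Proof of Theorem 3

Below, $c$ and $C$ are positive constants that do not depend on $n$ or $\theta$.

*Upper bound in (i).* A univariate Hölder ball has uniform metric entropy $O(\delta^{-1/\kappa})$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). The $b_k$ are uniformly bounded on $|t|\le2$, so their Taylor coefficients decay geometrically. Their entropy on $|t|\le1$ is therefore $O(\log^2(1/\delta))$. Hence

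$$
\log|\Theta_n|\le C\delta_n^{-1/\kappa}=Cn\delta_n^2. \tag{A.5}
$$

Let $\theta$ be the true parameter, and let $g=M_{\tilde\theta}-M_\theta$ for some $\tilde\theta\in\Theta$. The function $\mathbf z\mapsto|m_{\tilde\theta}-m_\theta|_*$ is uniformly bounded and uniformly Hölder of order $\alpha=\min(\kappa,1)$. If its maximum is $S$, it is at least $S/2$ on a set of measure at least $cS^{p/\alpha}$. Together with (A.3), this gives

$$
\sup_{\mathbf x,\mathbf z}|g|_*\le C\|g\|^\gamma,\qquad\gamma=\frac{2\alpha}{2\alpha+p}. \tag{A.6}
$$

Let $I_i=1\{|y_i|\le\gamma\log(1/\delta_n)\}$, and let $\mathcal E$ be the event that all $I_i=1$. Put $\xi_i=I_ie^{ty_i}-M_\theta(\mathbf x_i,\mathbf z_i,t)$. The sub-Gaussian tails give $P(\mathcal E^c)\le C/n$ and

$$
|\xi_i|_*\le C\delta_n^{-\gamma},\qquad E\big[|\xi_i|_*^2\mid\mathbf x_i,\mathbf z_i\big]\le C,\qquad\big|E[\xi_i\mid\mathbf x_i,\mathbf z_i]\big|_*\le C/n.
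$$

On $\mathcal E$, the criterion (2.1) at $\tilde\theta$ minus its value at $\theta$ is the average $\bar\ell(g)$ of the independent variables

$$
\ell_i=|g(\mathbf x_i,\mathbf z_i,\cdot)|_*^2-2\operatorname{Re}\langle\xi_i,g(\mathbf x_i,\mathbf z_i,\cdot)\rangle_* .
$$

By the preceding bounds and (A.6),

$$
\big|E\ell_i-\|g\|^2\big|\le C\|g\|/n,\qquad E\ell_i^2\le C\|g\|^2,\qquad|\ell_i|\le C(\|g\|/\delta_n)^\gamma.
$$

For large $n$, $A\ge1$ and $\|g\|\ge A\delta_n$, Bernstein's inequality yields

$$
P\{\bar\ell(g)\le\|g\|^2/2\}\le\exp\{-cn\delta_n^2(\|g\|/\delta_n)^{2-\gamma}\}\le e^{-cAn\delta_n^2}.
$$

Some member of $\Theta_n$ has a difference $g^*$ with $\|g^*\|\le\delta_n$. For $A\ge3$, Chebyshev's inequality gives $P\{\bar\ell(g^*)\ge A^2\delta_n^2/2\}\le CA^{-4}$. By (A.5) and a union bound, for all $A$ above a fixed constant,

$$
P\big(\mathcal E\cap\{\|M_{\widehat\theta}-M_\theta\|\ge A\delta_n\}\big)\le e^{-cA}+CA^{-4}.
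$$

Integrate over $A$ and apply Theorem 2. Since $\Delta$ is bounded on $\Theta$, we obtain $E_\theta\Delta(\widehat\theta,\theta)\le C\delta_n$.

*Lower bound in (i).* Take $\boldsymbol\beta=0$, equal proportions, $N(0,L^2)$ errors and $f_k=k\sum_{j\le d}\psi(z_j)$, where $\psi$ is a small nonzero smooth centered function. For small $\eta$, we may add to $f_{11}$ any centered function from a fixed small Hölder ball and remain in $\Theta$. Between two such models, $\Delta$ is the $L^2$ distance between the perturbations.

With the labels revealed, this is univariate normal regression with at most $n$ observations. Its minimax $L^2$ risk is at least $c\delta_n$, by the usual construction with centered bumps (Stone, 1982; Tsybakov, 2009, Section 2.6).

*Part (ii).* Take the two smooth models of Theorem 1(ii), with $\boldsymbol\beta=0$ and $N(0,L^2)$ errors. Scale the $\psi_r$ so that all components have Hölder norm at most $L/2$. For small $\eta$, the inequalities in (C4) hold strictly. The models have the same distribution and positive loss $\Delta_0$ between them. The triangle inequality gives $R_n\ge\Delta_0/2$.

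For the subclass, fix $n$ and approximate each $\psi_r$ in $C^{\lceil\kappa\rceil+1}$ by a centered polynomial. Then perturb the intercepts so that zero is a regular value of every $f_k-f_l$, which Sard's theorem permits. The surfaces now meet only transversally.

For sufficiently small changes, the two models remain in $\Theta$ and their loss is at least $\Delta_0/2$. Because the errors are normal, their sample distributions can also be kept within total variation distance $1/2$. Le Cam's two-point bound then gives risk at least $\Delta_0/8$, which does not depend on $n$. $\square$

### A.6. Proof of Proposition 1

The conditional mean identifies $\boldsymbol\beta$ as before. The known error characteristic function is nonzero near the origin. For almost every $\mathbf z$, the data therefore determine the analytic function $\sum_k\pi_k(\mathbf z)e^{\mathrm i\omega f_k(\mathbf z)}$, and hence the set $\{f_k(\mathbf z):k\le K\}$. By continuity, this set is determined for every $\mathbf z$.

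Let $K\le d$, and let $h$ be a continuous additive function different from every $f_k$. We claim that $h(\mathbf z)\notin\{f_k(\mathbf z):k\le K\}$ for some $\mathbf z$. Put $S_k=\{j\geq1:h_j\ne f_{kj}\}$. If $S_k$ is empty, then $h-f_k$ is a nonzero constant. Moreover, $|S_k\cup S_l|\ge d\ge K$ for $k\ne l$. By Hall's theorem, the nonempty sets $S_k$ have distinct representatives $j(k)$.

Choose the coordinates $z_{j(k)}$ independently, each uniformly from $K+1$ points at which $h_{j(k)}-f_{k,j(k)}$ takes distinct values. Fix the other coordinates. Each event $h(\mathbf z)=f_k(\mathbf z)$ has probability at most $1/(K+1)$, which proves the claim.

Thus every function of a competing model is one of the $f_k$. Applying the claim to $h=f_k$ and the other $K-1$ functions shows that none can be omitted.

For $K>d$, take nonzero smooth centered functions $\psi_1,\dots,\psi_K$ with disjoint supports. Put $f_k=\sum_{j\le d}\psi_k(z_j)$ and $\pi_k=1/K$. At each $\mathbf z$, some $f_k$ vanishes. Transfer probability $1/(2K)$ from the first such subgroup to a new subgroup whose function is identically zero. The distribution of the data is unchanged. $\square$
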